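\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\sa}{\mathsf a}
\newcommand{\cc}{\mathsf c}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{Sharp Error Estimates and Global Training for\\ Mechanism--AI Coupled Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider learning a time-dependent term of a mechanistic differential equation under range and slope constraints. For model functions with $r$ bounded derivatives, a ReLU network with $N$ units, solver step $h$, and $\delta$ observations, we bound the objective error by $C(N^{-r}+h^r+\delta^{-1/2})$ plus the optimization gap. The bound holds for $r\le2$ with any number of learned components, and for $r\le4$ with one component and trainable knots. Neither case requires coercivity, uniqueness, or additional regularity of the optimal control. For several components, order four holds under the strengthened Legendre condition. All three exponents are sharp, and no amount of smoothness gives shallow ReLU networks an order above four. In fixed dimension, dynamic programming makes the optimization gap as small as the other terms in polynomial time. The first-order error bound also extends to state-dependent learned terms.
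\end{abstract}
\noindent\textbf{Keywords:} Optimal control; Universal differential equations; Sharp error estimates; Free knots; Learning theory.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 49M25; 41A15; 65L20; 68T07.

\section{Introduction}
Many biological models have a trusted structure but contain rates that must be inferred from data. A \emph{universal differential equation} \cite{Rack} represents such a rate by a neural network and fits it through a numerical solver. Song, Xiao, Lou and Yin \cite{Song} recently split the error of this procedure into approximation, numerical, generalization, and optimization parts. For their constrained ReLU class with $N$ intervals, Euler step $h$, and $\delta$ observations, their main theorem gives, at fixed confidence,
\begin{equation}\label{old}
 \text{objective error}\le C\Big(N^{-1}+h+\sqrt{N\log\delta/\delta}\Big)+\rho .
\end{equation}
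The global optimization gap $\rho$ is not estimated in general. Even when $\rho=0$, the best choice of $N$ in \eqref{old} gives only $(\log\delta/\delta)^{1/3}$. The approximation term improves in \cite{Song} if the optimal control has a bounded second derivative. This does not follow from smoothness of the model, since the constraints create corners.

High orders for discretized control problems are classically obtained from coercivity and regularity of the optimum \cite{Hager}. Veliov \cite{Veliov} showed that piecewise constant inputs can approximate the reachable sets of affine systems to better than first order. Our problem is affine in the slope of the learned term, but the range condition then becomes a state constraint. Caponigro et al.\ \cite{Cap} obtain rates for controls of bounded variation, assuming controllability and a decay rate for the switching times. Uniform bounds on the number of optimal arcs are known for certain nilpotent problems \cite{Bar,Ard}. In statistics, Xue, Miao and Wu \cite{Xue} treat spline estimation of smooth time-varying coefficients together with solver error, and Sch\"otz \cite{Sch} obtains optimal rates for estimating an entire vector field. These results do not determine the orders in \eqref{old}.

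We estimate the optimal \emph{value} over the network class directly, since a network can have nearly optimal cost without approximating an optimal control to the same order. The main new results are the approximation estimates, above all those of order four in Section~\ref{high}. The solver, sampling, and optimization estimates adapt standard tools, which we credit where they are used.

As in \cite{Song}, let $A=\prod_{i=1}^m[a_i,b_i]$ with $a_i<b_i$, let $L_0>0$, and set
\[
 \U=\{u\in C([0,T];A):|u(t)-u(s)|_\infty\le L_0|t-s|\}.
\]
Let $S(u)$ be the solution of $\dot x=f(x,u,t)$, $x(0)=x_0\in\R^n$. The problem is
\[
 J^*=\min_{u\in\U}J(u),\qquad J(u)=\int_0^Tg(S(u)(t),u(t),t)\,dt .
\]

Let $\V_N$ consist of the controls in $\U$ that are affine between knots $0=\tau_0<\dots<\tau_k=T$, with $k\le N$. These are the admissible ReLU networks $c+\sum_{j<k}d_j(t-\tau_j)_+$. A network is always specified together with its knots. Fixing $\tau_j=jT/N$ gives the nodal class $\U_N$ of \cite{Song}.

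The numerical state $S_h(v)$, $0<h\le1$, is computed by a fixed explicit Runge--Kutta method of order $r$ with nodes in $[0,1]$. The mesh consists of the multiples of $h$ and the knots of $v$. Values between mesh points are obtained by a shortened step.

For independent copies $(t_i,Y_i)$ of a pair $(t,Y)$, with $t$ uniform on $[0,T]$, and a loss $\ell$, we put
\[
 g(x,u,t)=\mathbb E[\ell(x,u,Y)\mid t],\qquad
 J^{h,\delta}(v)=\frac T\delta\sum_{i=1}^\delta\ell(S_h(v)(t_i),v(t_i),Y_i).
\]
In the deterministic setting, $J^{h,\delta}(v)$ instead denotes the two-point Gauss rule for $g(S_h(v),v,t)$, summed over the mesh intervals. The optimization gap in a network class $\W_N$ is
\[
 \rho(v)=J^{h,\delta}(v)-\inf_{\W_N}J^{h,\delta}.
\]

\section{Main Theoretical Results}
The smoothness index $r\in\{1,2,3,4\}$ refers only to the model functions.
\begin{itemize}
\item[$(H_1)$] $f$ is bounded and Lipschitz. The functions $g$ and $\ell$ are bounded, measurable, and uniformly Lipschitz in $(x,u)$.
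\item[$(H_r)$] For $r\ge2$, in addition, $f\in W^{r,\infty}$, $g_u\in W^{r-1,\infty}$, and $g_x\in W^{\min\{r-1,2\},\infty}$.
\end{itemize}
The bounds are taken over all $x\in\R^n$. If the trajectories stay in a compact convex set, as in \cite{Song}, this is arranged by projecting onto that set when $r=1$, and by a smooth cutoff otherwise. For $r\ge2$, put $H=g+p\cdot f$. The adjoint of an optimal control solves $\dot p=-H_x$, $p(T)=0$.

\begin{theorem}[Total Error Bound]\label{main}
Assume $(H_r)$ and one of the following:
\begin{enumerate}
\item[(a)] $r\le2$, $m$ is arbitrary, and $\W_N=\U_N$ or $\W_N=\V_N$;
\item[(b)] $r\in\{3,4\}$, $m=1$, and $\W_N=\V_N$;
\item[(c)] $r\in\{3,4\}$, $m$ is arbitrary, $\W_N=\V_N$, and $H_{uu}$ is positive definite on $[0,T]$ along some optimal control.
\end{enumerate}
Let $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for all $N$, $h$, and $v\in\W_N$,
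\begin{equation}\label{new}
 0\le J(v)-J^*\le C\Big(N^{-r}+h^r+\sqrt{\log(2/\alpha)/\delta}\Big)+\rho(v).
\end{equation}
For the quadrature objective with $g\in W^{r,\infty}$, the bound holds without the square-root term. In (a) and (b), $C$ depends only on $n,m,T,A,L_0$, the solver, and the assumed bounds on the model functions. In (c), it may depend on the individual problem.
\end{theorem}

The four terms compare with \eqref{old} as follows.
\begin{itemize}
\item \textbf{Approximation error.} Accuracy $\varepsilon$ requires $O(\varepsilon^{-1/r})$ units instead of $O(\varepsilon^{-1})$. In (a) and (b), the optimal control may have infinitely many corners, singular arcs, or contacts with the boundary of $A$.
\item \textbf{Numerical error.} The solver retains its full order, uniformly in $N$.
\item \textbf{Generalization error.} The factor $\sqrt{N\log\delta}$ disappears, already under $(H_1)$. The resolutions may be chosen after seeing the data.
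\item \textbf{Optimization error.} Theorem~\ref{train} below bounds this term for a specific algorithm.
\end{itemize}

\begin{theorem}[Sharpness]\label{sharp}
Let $n=m=T=L_0=1$, $A=[-1,1]$, and $1\le r\le4$. There are $c>0$ and a family of problems, satisfying $(H_r)$ with common bounds, with the following properties.
\begin{enumerate}
\item[(i)] For each $N$, some problem has $\inf_{\V_N}J-J^*\ge cN^{-r}$.
\item[(ii)] One analytic problem, with $H_{uu}>0$, has $\inf_{\V_N}J-J^*\ge cN^{-4}$ for all $N$. Another has $\inf_{\U_N}J-J^*\ge cN^{-2}$ for all odd $N$.
\item[(iii)] If $1/h\in\mathbb N$ and $Nh\le c$, then for some problem with the quadrature objective, $\rho(v)\le h^r/4$ implies $J(v)-J^*\ge h^r/4$.
\item[(iv)] For each $\U$-valued estimator based on $\delta$ observations, there is a problem on which its error is at least $\delta^{-1/2}/4$ with probability at least $1/4$.
\end{enumerate}
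\end{theorem}

\begin{theorem}[Global Training]\label{train}
In the setting of Theorem~\ref{main}, let $M$ be a multiple of $N$. A network $\hat v\in\W_N$ with
\[
 \rho(\hat v)\le C(M^{-1}+h^r)
\]
can be computed with $C(\delta+h^{-1})N^{n+1}M^{n+2m+2}$ arithmetic operations, roundings, table accesses, and evaluations of the model functions. In particular, take $N=\lceil\delta^{1/(2r)}\rceil$, $h=1/N$, and $M=N^r$. Then the work is polynomial in $\delta$, and with probability at least $1-\alpha$,
\[
 J(\hat v)-J^*\le C\sqrt{\log(2/\alpha)/\delta}.
\]
\end{theorem}

\begin{remark}[Scope]
For model functions with $r$ bounded derivatives, the worst-case approximation exponent is thus exactly $\min\{r,2\}$ for the nodal class. It is exactly $\min\{r,4\}$ for a scalar term with trainable knots. For $m\ge2$ without the Legendre condition in (c), we prove only order two. Theorem~\ref{train} is polynomial for fixed $n$ and $m$, and makes no claim about gradient methods.
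\end{remark}

\section{Proof of Total Error Bound}
We write $\|\cdot\|$ for the uniform norm. Constants $C,c>0$ may change from line to line. By Gronwall's inequality, $S$ and $J$ are Lipschitz on the compact set $\U$. Fix an optimal control $u$, chosen as in the hypothesis in case (c), with state $x$ and, for $r\ge2$, adjoint $p$. Define
\[
 \Gamma(t,w)=H_u(x(t),w,p(t),t),\qquad G(t)=\Gamma(t,u(t)).
\]
Under $(H_2)$, $G$ is bounded and Lipschitz.

\begin{lemma}\label{env}
Assume $(H_2)$. For $v\in\U$,
\begin{equation}\label{first}
 J(v)-J(u)=\int_0^TG\cdot(v-u)\,dt+O(\|v-u\|^2),
\end{equation}
and the integral is nonnegative. If $G_i>0$ on $(s,s')$, then on that interval
\begin{equation}\label{envelope}
 u_i(t)=\max\{a_i,\ u_i(s)-L_0(t-s),\ u_i(s')-L_0(s'-t)\}.
\end{equation}
If $G_i<0$, the corresponding formula holds with a minimum, $b_i$, and reversed slopes.
\end{lemma}
\begin{proof}
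Put $\xi=S(v)-x$. Integrating $p\cdot\dot\xi$ by parts gives
\begin{equation}\label{ham}
 J(v)-J(u)=\int_0^T\big[H(x+\xi,v,p,t)-H(x,u,p,t)-H_x(x,u,p,t)\cdot\xi\big]dt .
\end{equation}
Taylor's formula yields \eqref{first}. Applying it to $u+\epsilon(v-u)$ and letting $\epsilon\downarrow0$ gives the sign. The right side of \eqref{envelope} is the smallest admissible function with the given end values. If it differed from $u_i$, substituting it would make the integral negative. The case $G_i<0$ is symmetric.
\end{proof}

\subsection{Error Decomposition}
Let $J^\delta$ be the finite objective with $S$ in place of $S_h$. Comparing $v$ with an arbitrary member of $\W_N$ gives
\begin{equation}\label{dec}
 J(v)-J^*\le\Big(\inf_{\W_N}J-J^*\Big)+2\sup_{\W_N}|J^{h,\delta}-J^\delta|+2\sup_{\W_N}|J^\delta-J|+\rho(v).
\end{equation}
The third term involves only exact trajectories, so it is harmless that the solver mesh depends on the network.

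\subsection{Approximation Error}
\begin{proposition}\label{approx}
In each case of Theorem~\ref{main}, $\inf_{\W_N}J-J^*\le CN^{-r}$.
\end{proposition}
\begin{proof}[Proof in case (a)]
Let $\Delta=T/N$, let $v\in\U_N$ interpolate $u$, and put $e=v-u$. Then $\|e\|\le L_0\Delta$, which settles $r=1$.

For $r=2$, by \eqref{first} it suffices to show $\int|G_ie_i|\le C\Delta^2$ for each $i$. On a closed cell containing a zero of $G_i$ we have $|G_i|\le C\Delta$. These cells contribute $C\Delta^2$ in total. Every other cell lies in a component $O$ of $\{G_i\ne0\}$. By Lemma~\ref{env}, $u_i$ has at most two corners in $O$, so $e_i$ vanishes on all but two of the cells in $O$. Moreover $\sup_O|G_i|\le C|O|$, because either $O=[0,T]$ or an endpoint of $O$ is a zero. These cells therefore contribute at most $C\Delta^2\sum_O|O|\le C\Delta^2$.
\end{proof}
Cases (b) and (c) are proved in Section~\ref{high}.

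\subsection{Numerical and Quadrature Errors}
On each mesh interval, $v$ is affine with slope at most $L_0$. Hence $(t,x)\mapsto f(x,v(t),t)$ is bounded in $W^{r,\infty}$ there, uniformly in $v$ and $N$. A step of length $k$ thus has local error at most $Ck^{r+1}$. This is the classical estimate \cite[Section II.3]{HNW}, which passes from $C^r$ to $W^{r,\infty}$ by mollification. The step map is $(1+Ck)$-Lipschitz, so the discrete Gronwall inequality gives
\begin{equation}\label{num}
 \|S_h(v)-S(v)\|+|J^{h,\delta}(v)-J^\delta(v)|\le Ch^r .
\end{equation}
If $g\in W^{r,\infty}$, the exact integrand is also bounded in $W^{r,\infty}$ on each mesh interval. The Gauss rule is exact for cubics, so in the deterministic setting
\begin{equation}\label{quad}
 |J^\delta(v)-J(v)|\le Ch^r .
\end{equation}

\subsection{Generalization Error}
The class $\U$ has a uniform $\epsilon$-net with at most $e^{C/\epsilon}$ elements. To obtain one, round the values on a time grid of spacing comparable to $\epsilon$; each rounded increment has boundedly many possibilities. The function $(t,Y)\mapsto\ell(S(v)(t),v(t),Y)$ depends on $v$ in a Lipschitz way in the uniform norm, so the loss class satisfies the same entropy bound. Symmetrization and Dudley's inequality \cite[Chapters 4 and 5]{Wain} give
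\[
 \mathbb E\sup_\U|J^\delta-J|\le C\delta^{-1/2}\int_0^C\epsilon^{-1/2}d\epsilon\le C\delta^{-1/2}.
\]
One observation influences the supremum by at most $C/\delta$. By the bounded-differences inequality, with probability at least $1-\alpha$,
\begin{equation}\label{gen}
 \sup_\U|J^\delta-J|\le C\sqrt{\log(2/\alpha)/\delta}.
\end{equation}
This event does not depend on $N$, $h$, or the architecture. Inserting Proposition~\ref{approx} and \eqref{num}--\eqref{gen} into \eqref{dec} proves Theorem~\ref{main}.

\subsection{Optimization Error}
\begin{proof}[Proof of Theorem~\ref{train}]
We use dynamic programming with merging of nearby states, a device familiar from approximation schemes \cite{IK}. Put $\tau=T/M$. A \emph{lattice network} has knots in $\tau\mathbb Z$ and knot values in $(a_1,\dots,a_m)+L_0\tau\mathbb Z^m$.

Given $v\in\W_N$, round its knots down, discard repetitions, interpolate $v$ at the new knots, and round the values down. Rounding preserves the range constraint. It also preserves the slope constraint, since the permitted increments are multiples of $L_0\tau$. Between consecutive new knots $s<s'$, the function $v$ is affine on $[s+\tau,s']$. Hence the resulting lattice network $\tilde v\in\W_N$ satisfies $\|\tilde v-v\|\le5L_0\tau$. By \eqref{num}, and \eqref{quad} in the deterministic case,
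\begin{equation}\label{latt}
 J^{h,\delta}(\tilde v)\le J^{h,\delta}(v)+C(\tau+h^r).
\end{equation}

A partial lattice network has an end time, an end value, a numerical end state, and an accumulated cost. Start with all lattice values in $A$ at time zero. At each of $N$ stages, extend every retained partial network by one piece in all ways allowed by $\W_N$. Group the results by end time, end value, and the cube of side $\tau/N$ containing the end state. Retain the cheapest member of each group. Output the cheapest retained network, from any stage, that reaches $T$.

The cost of a fixed continuation is Lipschitz in its initial state, uniformly in the continuation. One merging therefore raises the total cost by at most $C\tau/N$. By induction on $k$, some retained network with $k$ pieces can be continued by the remaining pieces of $\tilde v$ at total cost at most $J^{h,\delta}(\tilde v)+Ck\tau/N$. With \eqref{latt}, this bounds $\rho(\hat v)$.

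Since $f$ is bounded, each stage retains at most $CM^{m+1}(NM)^n$ networks. Each has at most $CM^{m+1}$ extensions, and one extension costs $C(\delta+h^{-1})$ operations. This gives the stated count. The last assertion follows from \eqref{new}.
\end{proof}

\subsection{State-Dependent Learned Terms}
For feedback terms, \cite{Song} proves a stability estimate and leaves the total error bound open. Let $\mathcal F$ consist of the maps $\nu:[0,T]\times\R^n\to A$ that are $L_0$-Lipschitz for $d((t,x),(s,y))=\max\{|t-s|,|x-y|_1\}$. Following McShane's extension formula \cite{McS}, let $\mathcal F_N\subset\mathcal F$ consist of the maps with components
\[
 z\mapsto\min\Big\{b_i,\ \min_{0\le j\le N}\big[c_{j,i}+L_0d(z,z_j)\big]\Big\},\qquad c_j\in A,\quad z_j\in[0,T]\times\R^n.
\]
These are feedforward ReLU networks with $O(N(n+m))$ units. Define the objectives with the control $\nu(t,x(t))$, using Euler steps of length $h$.

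\begin{proposition}
Under $(H_1)$, the bound \eqref{new} holds with $r=1$, $\W_N=\mathcal F_N$, and $J^*=\inf_{\mathcal F}J$.
\end{proposition}
\begin{proof}
Let $\nu\in\mathcal F$ have trajectory $x_\nu$. Take $z_j=(jT/N,x_\nu(jT/N))$ and $c_j=\nu(z_j)$. The resulting network satisfies $0\le\nu_N-\nu\le2L_0\min_jd(\cdot,z_j)$ componentwise, and this is at most $C/N$ on the graph of $x_\nu$. As $\nu_N$ is $L_0$-Lipschitz, Gronwall's inequality gives $|J(\nu_N)-J(\nu)|\le C/N$.

The closed-loop fields are uniformly bounded and Lipschitz, which gives \eqref{num} with $r=1$. Each realized control $t\mapsto\nu(t,x_\nu(t))$ is Lipschitz with constant $L_0\max\{1,\sup|f|_1\}$, so \eqref{gen} applies with this constant in place of $L_0$. Now use \eqref{dec}.
\end{proof}

\section{Proof of the Higher-Order Approximation Results}\label{high}
It suffices to construct, for all large $N$, a control in $\V_{CN}$ with error $O(N^{-r})$. In case (b), we first reduce to one polynomial problem on each cell. Its solution consists of boundedly many segments and conic arcs. We then show that all the conic arcs together can be replaced by $O(N)$ segments. Case (c) is treated in Section~\ref{vector}.

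\subsection{Setup and Reduction to Polynomial Problems}
Let $m=1$ and $r\in\{3,4\}$. Rescale the control so that $L_0=1$, and write $A=[a,b]$. Part (i) of the next lemma uses Goh's transformation \cite{Goh}.

\begin{lemma}\label{exp}
(i) For $v\in\U$, put $e=v-u$ and $E(t)=\int_0^te$. Then
\[
 \Big|J(v)-J(u)-\int_0^T\!\!\int_{u(t)}^{v(t)}\Gamma(t,w)\,dw\,dt\Big|\le C(\|E\|^2+\|e\|^4).
\]
(ii) For each $s\in[0,T]$ there is a polynomial $P^s$ of degree at most $r-2$, with coefficients bounded by $C$, such that on $[0,T]\times A$
\[
 |\Gamma(t,w)-P^s(t,w)|\le C\big(|t-s|+|w-u(s)|\big)^{r-1}.
\]
\end{lemma}
\begin{proof}
(i) Let $\eta=\|E\|+\|e\|^2$. Along the optimum, $f_u$ and $H_{ux}$ are Lipschitz functions of $t$. We have $\dot\xi=f_ue+O(|\xi|+e^2)$, so $\psi=\xi-f_uE$ satisfies $|\dot\psi|\le C(|\psi|+\eta)$ and $\psi(0)=0$. Thus $\psi$, $\dot\psi$, and $\xi$ are $O(\eta)$. The integrand in \eqref{ham} is therefore $\int_u^v\Gamma\,dw+eH_{ux}\cdot\xi+O(\eta^2)$. Finally,
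\[
 eH_{ux}\cdot\xi=(H_{ux}\cdot f_u)(E^2/2)'+E'\,H_{ux}\cdot\psi ,
\]
and integration by parts shows that both terms have integral $O(\eta^2)$.

(ii) The pair $Z=(x,p)$ solves $\dot Z=V(Z,u,t)$, where $V=(f,-H_x)$ is of class $W^{2,\infty}$ for bounded $p$. Hence $Z$ and $\Gamma$ belong to $W^{2,\infty}$, which settles $r=3$.

For $r=4$, put $d=|t-s|+|w-u(s)|$ and $U=\int_s^t(u-u(s))=O(d^2)$. Expanding $V$ to first order at time $s$ and integrating gives $Z(t)=Z_2(t)+V_uU+O(d^3)$, with $Z_2$ a quadratic polynomial. Therefore
\[
 \Gamma(t,w)=H_u(Z_2(t),w,t)+(\nabla_ZH_u\cdot V_u)\,U+O(d^3),
\]
where the coefficient of $U$ is evaluated at time $s$. It vanishes, since $\nabla_ZH_u=(H_{ux},f_u)$ and $V_u=(f_u,-H_{ux})$. The first term belongs to $W^{3,\infty}$, and we take its Taylor polynomial of degree two.
\end{proof}

For a polynomial $P(t,w)$ of degree at most two, write $\partial_\pm=\partial_t\pm\partial_w$ and
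\[
 \pi_\pm(t,w)=\int_0^1P\big(t\mp s(w-a),\,w-s(w-a)\big)\,ds,\qquad
 \omega_\pm=3(\partial_\pm P)^2-8P\,\partial_\pm^2P .
\]
Call $P$ \emph{generic} if, for both signs, the quadratic part of $\pi_\pm$ has nonzero resultant with the quadratic parts of $P$, $\pi_\mp$, and $\omega_\mp$. Each of these pairs of polynomials then has at most four common zeros, by B\'ezout's theorem. The resultants are polynomials in the quadratic coefficients of $P$ alone. For $P=t^2$, the quadratic parts of $\pi_\pm$ and $\omega_\pm$ are $t^2\mp tw+w^2/3$ and $-4t^2$, so $t^2$ is generic. Generic polynomials are therefore dense. Genericity is preserved by adding a constant, multiplying by a nonzero constant, and reflecting $w$.

Let $\Delta=T/N<b-a$ and $I_j=[(j-1)\Delta,j\Delta]$. Choose a generic $P_j$ within $\Delta^{r-1}$ of $P^{j\Delta}$ on $[0,T]\times A$. Let $\mathcal C_j$ be the compact set of admissible functions on $I_j$ that agree with $u$ at both ends. For $v\in\mathcal C_j$, put
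\[
 \sa_j(v)=\int_{I_j}(v-u)\,dt,\qquad \cc_j(v)=\int_{I_j}\int_{u(t)}^{v(t)}P_j\,dw\,dt .
\]
Then $|v-u|\le\Delta$ and $|\sa_j|\le\Delta^2$. Let $|\sa|_*=\max_k|\sum_{j\le k}\sa_j|$. By Lemma~\ref{exp}, every concatenation $v$ of members of the $\mathcal C_j$ satisfies
\begin{equation}\label{model}
 0\le J(v)-J^*\le\sum_j\cc_j(v)+C_1\big(|\sa(v)|_*^2+\Delta^r\big).
\end{equation}
We decouple the cells by convex relaxation, followed by rounding of running sums in the manner of \cite{Sager}.

\begin{lemma}\label{mult}
There are numbers $\lambda_j$ and a control $v\in\U$ such that $v|_{I_j}$ minimizes $\cc_j+\lambda_j\sa_j$ on $\mathcal C_j$ for every $j$, and
\[
 \sum_{j<N}|\lambda_j-\lambda_{j+1}|\le C\Delta^{r/2},\qquad
 \sum_j\cc_j(v)\le C\Delta^r,\qquad|\sa(v)|_*\le C\Delta^{r/2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal K_j\subset\R^2$ be the compact convex hull of the image of $(\sa_j,\cc_j)$, and put $C_2=2C_1+1$. Let $(\bar\sa,\bar\cc)$ minimize $\sum_j\cc_j+C_2|\sa|_*^2$ over $\prod_j\mathcal K_j$, and put $X=|\bar\sa|_*$. The origin is feasible, so $\sum_j\bar\cc_j\le-C_2X^2$.

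By convex optimality, there is a subgradient $\lambda$ of $C_2|\cdot|_*^2$ at $\bar\sa$ such that $(\bar\sa_j,\bar\cc_j)$ minimizes $\cc_j+\lambda_j\sa_j$ on $\mathcal K_j$. Its dual norm is $\sum_j|\lambda_j-\lambda_{j+1}|=2C_2X$, where $\lambda_{N+1}=0$.

The point $(\bar\sa_j,\bar\cc_j)$ is a convex combination of images of minimizers in $\mathcal C_j$. One of these has $\sa_j\le\bar\sa_j$, and one has $\sa_j\ge\bar\sa_j$. Proceeding in order of $j$, choose the first when the preceding sum of $\sa-\bar\sa$ is positive, and the second otherwise. The resulting $v$ has $|\sa(v)-\bar\sa|_*\le2\Delta^2$. Hence
\[
 \sum_j\cc_j(v)=\sum_j\bar\cc_j-\lambda\cdot(\sa(v)-\bar\sa)\le-C_2X^2+4C_2X\Delta^2 .
\]
The lower bound in \eqref{model} now gives $X^2\le4C_2X\Delta^2+C\Delta^r$. Thus $X\le C\Delta^{r/2}$, and all three estimates follow.
\end{proof}

\subsection{Structure of the Cell Minimizers}
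As in \cite{Bar,Ard}, we use second-order conditions to limit the number of arcs. The contacts with the range constraint need a separate count.

\begin{lemma}\label{struct}
Let $P$ be generic and $|I|<b-a$. Suppose that $v$ minimizes $\int_I\int_a^{v(t)}P\,dw\,dt$ among the $1$-Lipschitz functions $I\to A$ with its end values. Then $I$ is a union of at most $C_0$ intervals, on each of which $v$ is affine or $P(t,v(t))\equiv0$. The constant $C_0$ is absolute.
\end{lemma}
\begin{proof}
All competitors take values in one interval of length $|I|$. After a reflection, we may assume that none reaches $b$. Put $q(t)=P(t,v(t))$. As in Lemma~\ref{env}, $v$ is the convex lower envelope on each component of $\{q>0\}$ and the concave upper envelope on each component of $\{q<0\}$. It suffices to bound the number of these components.

A \emph{step} is a maximal nondegenerate closed interval on which $v$ has slope $1$ (rising) or slope $-1$ (falling), provided $q\not\equiv0$ on it. Each step meets at most three components, since $q$ is a quadratic there. On a component that meets no step we have $v\equiv a$. It is then a component of $\{t\in I:P(t,a)\ne0\}$, and there are at most three of these. So it suffices to count steps.

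At most two steps contain an endpoint of $I$; call them \emph{outer}. Call any other step \emph{grounded} if $v$ reaches $a$ on it, and \emph{free} otherwise. The envelope formula shows that an endpoint of a step in the interior of $I$, at which $v>a$ and $q\ne0$, is shared with a step of the opposite slope.

\emph{Step 1: Optimality conditions.}
In the coordinates $y=(t+w)/2$, $z=(t-w)/2$, the graphs of $1$-Lipschitz functions are the curves along which both coordinates are nondecreasing. Also $\partial_y=\partial_+$ and $\partial_z=\partial_-$. Consider a falling step $[s,s']$ that is not outer. It is the part of the graph on which $y$ equals some $y_*$. Let $0\le\chi\le1$ be smooth, supported within a small distance $\gamma$ of $y_*$, with $\chi(y_*)=1$. For small $|\epsilon|$, the map $(y,z)\mapsto(y+\epsilon\chi(y),z)$ preserves monotonicity and the end points. It changes the cost by
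\[
 2\epsilon\int\chi P\,dz+\epsilon^2\int\chi^2\partial_+P\,dz+O(\epsilon^3),
\]
where the integrals are along the graph.

For a free step the variation is admissible. Letting $\gamma\to0$ gives $\int_s^{s'}q=0$ and $\int_s^{s'}\partial_+P\ge0$. For a grounded step, truncate the varied function from below at $a$. This affects an area $O(|\epsilon|(\gamma+|\epsilon|))$, so we still obtain $\int_s^{s'}q=0$.

Maximality of the step, with the convexity or concavity of the envelopes, gives $q(s)\le0\le q(s')$. These values are not both zero, because $q$ is a nonzero quadratic of mean zero. Since $\nabla P$ is affine, at the midpoint of a free falling step we have
\[
 \partial_+P\ge0,\qquad\partial_-P>0 .
\]
By time reversal, $q$ has mean zero on each rising step that is not outer, and at the midpoint of a free rising step $\partial_+P<0$ and $\partial_-P\le0$.

\emph{Step 2: Free steps do not alternate.}
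Suppose that three free steps, in order of time but not necessarily adjacent, are falling, rising, and falling. Let $d_1,d_2$ be the successive differences of their midpoints in $(y,z)$ coordinates. Both have strictly positive entries. If $\mathsf H$ is the Hessian of $P$ in these coordinates, Step 1 gives $0\ne\mathsf Hd_1\le0$ and $\mathsf Hd_2\ge0$ componentwise. Then
\[
 0>d_2\cdot\mathsf Hd_1=d_1\cdot\mathsf Hd_2\ge0,
\]
a contradiction. The opposite pattern is excluded in the same way. In particular, at most one corner joins two free steps.

\emph{Step 3: Counting.}
At the top point of a grounded rising step, the mean condition says $\pi_+=0$. Either $P=0$ there, or a falling step begins there. If that falling step is grounded, then $\pi_-=0$ at the point. If it is free and ends at a zero of $q$, then $q$ is a multiple of $(\sigma-l)(\sigma-l/3)$ on it, where $\sigma\in[0,l]$ is the elapsed time. This gives $\omega_-=0$ at the point. By genericity, these three cases account for at most twelve points.

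In the remaining cases, the falling step is outer, or it is free and adjoins a free or outer step. By Step 2, this happens a bounded number of times. The grounded falling steps are counted symmetrically. Finally, every free step has an endpoint where $q\ne0$. It therefore adjoins a grounded step or an outer step, or contains the single corner allowed by Step 2.
\end{proof}

\subsection{Replacing the Conic Arcs}
For a quadratic $P$, the quantity
\[
 D(P)=P_{tt}P_w^2-2P_{tw}P_tP_w+P_{ww}P_t^2-2P\det\nabla^2P
\]
is constant: it is a fixed multiple of the determinant of the conic. Suppose that $P(t,v(t))\equiv0$ on an interval, with $v$ Lipschitz and $P\not\equiv0$. If $D=0$, the graph lies in two lines, and $v$ has at most two affine pieces. If $D\ne0$, then $P_w\ne0$ along the graph and $v''=-D/P_w^3$. After at most one further cut, $v$ is monotone. We call the resulting pieces \emph{conic arcs}, and on them we put
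\[
 \kappa=|P_w|\,(v'')^2=D^2/|P_w|^5 .
\]
The integral of $\kappa^{1/5}$ will play the role that affine arclength plays in polygonal approximation \cite{MV}.

\begin{lemma}\label{conic}
An admissible conic arc $v$ can be replaced by an admissible function $\tilde v$ with two affine pieces, the same end values, and the same integral, so that the region $\Omega$ between the graphs satisfies
\[
 \iint_\Omega|P|\le C\Big(\int\kappa^{1/5}dt\Big)^5 .
\]
\end{lemma}
\begin{proof}
Consider the triangle formed by the chord and the two end tangents. Place the corner of $\tilde v$ on its median through the midpoint of the chord, at the position where the integrals agree. Both slopes of $\tilde v$ lie between the end slopes of $v$. Thus $\tilde v$ is monotone and $1$-Lipschitz, and hence admissible.

The fifth power on the right equals $D^2\theta^5$, where $\theta=\int ds/|\nabla P|$ and $ds$ is arclength. Composing $P$ with an affine map of Jacobian $\mathsf J$ multiplies $D$ by $\mathsf J^2$, and divides both $\theta$ and the left side by $|\mathsf J|$. Both sides are also homogeneous of degree one in $P$. We may therefore assume that $P$ is one of $\eta-\sigma^2$, $\eta^2+\sigma^2-1$, $\eta^2-\sigma^2-1$, and that the arc is, respectively,
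\[
 (\sigma,\eta)=(s,s^2),\quad(\sin s,\cos s),\quad(\sinh s,\cosh s),\qquad|s|\le k .
\]
In each case $D^2\theta^5$ is a positive constant times $k^5$.

For the parabola, and for $k\le1$ in the other cases, the triangle has area $O(k^3)$ and $|P|=O(k^2)$ on it. For the circle with $k>1$, we have $k<\pi/2$ because the arc has no parallel tangents. The corner is $(0,k/\sin k)$, so $\Omega$ is bounded.

For the hyperbola with $k>1$, the corner is $(0,k/\sinh k)$. On the right segment, $0\le\eta-\sigma\le k/\sinh k$ and $\eta+\sigma\le e^k$, so $0\le\eta^2-\sigma^2\le3k$. The same holds on the left segment by symmetry. The two regions swept out from the origin by the arc and by the polygon cover $\Omega$. Each has area $k$, and $|P|\le3k$ on both. Hence $\iint_\Omega|P|\le6k^2\le6k^5$.
\end{proof}

Now let $v$ be given by Lemma~\ref{mult}, and put $F_j=\Delta^{4-r}(P_j+\lambda_j)$. By Lemma~\ref{struct}, $v$ consists of $O(N)$ segments and conic arcs. Let $\Sigma$ be the union of the open time intervals of the conic arcs, and define $\kappa$ on $\Sigma\cap I_j$ using $F_j$.

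A single cell may need many segments. The next lemma shows that such cells are rare. The reason is that the polynomials of nearby cells are close to one another, while a single conic has large $\kappa$ only on a short set.

\begin{lemma}\label{count}
$\int_\Sigma\kappa^{1/5}dt\le C$.
\end{lemma}
\begin{proof}
Let $\mu$ be the measure with mass $\Delta^{2-r}|\lambda_j-\lambda_{j+1}|$ at $j\Delta$, for $j<N$. Its total mass is at most $C$ by Lemma~\ref{mult}. Let $\mu^*$ be its Hardy--Littlewood maximal function.

Let $t_0\in I_j$ and $\Delta\le W\le T$, and let $I_i$ meet $(t_0-W,t_0+W)$. The points of $[0,T]\times A$ within maximum-norm distance $W$ of $(t_0,v(t_0))$ form a rectangle with sides at least $cW$. On it, Lemma~\ref{exp}(ii) gives $\Delta^{4-r}|P_i-P_j|\le CW^3$. Also $\Delta^{4-r}|\lambda_i-\lambda_j|\le2\Delta^2W\mu^*(t_0)$. By equivalence of norms on quadratics,
\begin{equation}\label{near}
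 |\nabla^k(F_i-F_j)(t_0,v(t_0))|\le C(1+\mu^*(t_0))W^{3-k},\qquad k=0,1,2 .
\end{equation}

Let $K_0$ be a large constant, let $\Lambda\ge1$, and put $K=K_0\Lambda^4$. We claim that
\begin{equation}\label{weak}
 |\Sigma_K|\le C/\Lambda,\qquad\text{where }\Sigma_K=\{t\in\Sigma:K\le\kappa(t)<2K\}.
\end{equation}
Taking $K=2^kK_0$ then bounds the integral by $C+C\sum_{k\ge0}2^{k/5-k/4}$, which proves the lemma. The set $\{\mu^*>\Lambda\}$ has measure at most $C/\Lambda$. So fix $t_0\in\Sigma_K\cap I_j$ with $\mu^*(t_0)\le\Lambda$.

\emph{Step 1: Normalization.}
With $s=t-t_0$ and $\eta=w-v(t_0)-v'(t_0)s$, write
\[
 F_j=Q\eta+\tfrac12Rs^2+B_1s\eta+\tfrac12B_2\eta^2 .
\]
Then $\kappa(t_0)=R^2/|Q|$ and $|R|\le C$. Put
\[
 d=\frac{|Q|}{\max\{|R|,|B_1|,|RB_2|^{1/2}\}},\qquad\beta_0=\frac{|R|d}{|Q|},\qquad W=\Lambda d .
\]
We have $d\le|R|/K$, so $W\le T$ when $K_0$ is large. In the variables $\sigma=s/d$ and $\zeta=\eta/(\beta_0d)$, define $\phi_i=F_i/(|R|d^2)$. Then
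\[
 \phi_j=\pm\zeta\pm\tfrac12\sigma^2+\beta_1\sigma\zeta+\tfrac12\beta_2\zeta^2,\qquad
 \max\{\beta_0,|\beta_1|,|\beta_2|\}=1,\qquad|D(\phi_j)|=1 .
\]
Let $O=(t_0-W,t_0+W)$ if $W\ge\Delta$, and let $O$ be the interior of $I_j$ otherwise. Let $I_i$ meet $O$. In the second case $\phi_i=\phi_j$. In the first case $|\sigma|\le\Lambda$ on $O$, and by \eqref{near} the coefficients of degree $k$ of $\phi_i-\phi_j$ are at most
\begin{equation}\label{pert}
 C\Lambda W^{3-k}d^{k-2}/|R|\le C\Lambda^{-k}/K_0 .
\end{equation}
Fix $K_0$ so large that this implies $|D(\phi_i)|\le2$.

\emph{Step 2: The measure of $\Sigma_K\cap O$ is at most $Cd$.}
Let $t\in\Sigma_K\cap O\cap I_i$, and let $(\sigma,\zeta)$ be the corresponding point of the graph. There
\[
 |\partial_wF_i|^5=D(F_i)^2/\kappa(t)\le4D(F_j)^2/K\le8|Q|^5 .
\]
Thus $\phi_i=0$ and $|\partial_\zeta\phi_i|\le2$ at this point. The discriminant $q_i=(\partial_\zeta\phi_i)^2-2\phi_i\partial_\zeta^2\phi_i$ depends only on $\sigma$, so $0\le q_i(\sigma)\le4$. Evaluating the discriminants at $\zeta=0$ and using \eqref{pert} gives $|q_i(\sigma)-q_j(\sigma)|\le C$. Hence
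\[
 |q_j(\sigma)|\le C,\qquad q_j(\sigma)=1+c_1\sigma+c_2\sigma^2,\quad|c_1|=2|\beta_1|,\quad c_2=\beta_1^2\pm\beta_2 .
\]

Suppose that $\max\{|\beta_1|,|\beta_2|\}\ge1/4$. Then $\max\{|c_1|,|c_2|\}\ge3/16$, and the set $\{|q_j|\le C\}$ has bounded measure. This is clear if $|c_2|$ exceeds a small fixed constant. Otherwise the set consists of at most two intervals, on which $(q_j')^2=c_1^2+4c_2(q_j-1)$ is bounded away from zero.

Suppose instead that $|\beta_1|,|\beta_2|<1/4$. Then $\beta_0=1$, so the normalized graph is $2$-Lipschitz and passes through the origin. This gives $|\zeta|\le2|\sigma|$ and $|\partial_\sigma\phi_i|\le2|\partial_\zeta\phi_i|\le4$. By \eqref{pert},
\[
 |\sigma|/2\le|\pm\sigma+\beta_1\zeta|=|\partial_\sigma\phi_j|\le C .
\]
In both cases $\sigma$ lies in a set of bounded measure that does not depend on $i$.

\emph{Step 3: Covering.}
Since $|O|\ge\Lambda d$, Step 2 gives $|\Sigma_K\cap O|\le C|O|/\Lambda$. Every compact subset of $\Sigma_K\cap\{\mu^*\le\Lambda\}$ is covered by finitely many such intervals $O\subset[-T,2T]$, and a minimal subcover has multiplicity at most two. Summing over it proves \eqref{weak}.
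\end{proof}

\begin{proof}[Proof of Proposition~\ref{approx} in case (b)]
By Lemma~\ref{count}, the conic arcs can be cut into $O(N)$ pieces, each with $\int\kappa^{1/5}\le\Delta$. Apply Lemma~\ref{conic} to every piece. The result $\tilde v$ belongs to $\V_{CN}$ and agrees with $u$ at the cell ends. Moreover $\sa(\tilde v)=\sa(v)$, so the constants $\lambda_j$ do not contribute to the change of cost. Hence
\[
 \sum_j|\cc_j(\tilde v)-\cc_j(v)|\le\Delta^{r-4}\cdot CN\Delta^5\le C\Delta^r .
\]
Lemma~\ref{mult} and \eqref{model} give $J(\tilde v)-J^*\le C\Delta^r$.
\end{proof}

\subsection{Several Learned Components}\label{vector}
Case (c) rests on a regularity result, in the spirit of the estimates of Brezis and Kinderlehrer for scalar obstacle problems \cite{BK}. To handle the coupling between components we use the following fact, a special case of a theorem of G\"unt\"urk and Thao \cite{GT}. Given finitely many linear hyperplanes in a Euclidean space, every sequence $\gamma^0,\gamma^1,\dots$ of successive orthogonal projections onto them satisfies
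\begin{equation}\label{proj}
 \sum_k|\gamma^{k+1}-\gamma^k|\le C|\gamma^0| .
\end{equation}

We recall the argument. One shows by induction on the number of hyperplanes that \eqref{proj} holds, and that a product using all of them contracts by a fixed factor on the orthogonal complement of their intersection. Work in that complement, and split the sequence into minimal blocks that use every hyperplane. If a block nearly preserved the norm of a unit vector, the induction hypothesis would place the vector near the intersection of the hyperplanes used before the last step. The vector would hardly move, so it would also be near the last hyperplane, which is impossible. Thus each block contracts by a fixed factor. By induction, each block, including an incomplete final one, has length at most $C$ times its initial norm. Summing gives \eqref{proj}.

\begin{lemma}\label{bv}
In case (c), $u'$ has bounded variation.
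\end{lemma}
\begin{proof}
By compactness it suffices to work near a fixed $t_0$. Put $Q=\Gamma_w(t_0,u(t_0))$, which is positive definite. The maps $\Pi_i\gamma=\gamma-(\gamma_i/Q_{ii})Qe_i$ are the orthogonal projections onto the coordinate hyperplanes for the norm $|\gamma|_Q=(\gamma\cdot Q^{-1}\gamma)^{1/2}$. Let $\Psi(\gamma)$ be the supremum of the sums \eqref{proj}, in this norm, over all sequences starting at $\gamma$. It is a finite seminorm, and
\[
 \Psi(\gamma)\ge|\gamma-\Pi_i\gamma|_Q+\Psi(\Pi_i\gamma).
\]
Every subgradient $\nu$ at $\gamma$ therefore satisfies $\nu\cdot(\gamma-\Pi_i\gamma)\ge|\gamma-\Pi_i\gamma|_Q$. When $\gamma_i\ne0$, this says $\operatorname{sign}(\gamma_i)(Q\nu)_i\ge\sqrt{Q_{ii}}$. Subgradients are bounded, and we may approach $\gamma$ from any open orthant whose closure contains it. It follows that whenever $\gamma_id_i\ge0$ for all $i$, some $\nu\in\partial\Psi(\gamma)$ satisfies
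\begin{equation}\label{sub}
 \nu\cdot\tilde Qd\ge c|d|_1\qquad\text{for all $\tilde Q$ in a fixed neighborhood of $Q$.}
\end{equation}

Choose a closed interval $I$, a relative neighborhood of $t_0$, so short that $\Gamma_w(t,w)$ is positive definite and lies in this neighborhood whenever $t\in I$, $w\in A$, and $|w-u(t_0)|_\infty\le2L_0|I|$. Put $F(t,w)=H(x(t),w,p(t),t)-H(x(t),u(t),p(t),t)$. The functional $\int_IF(t,v)\,dt$ is strictly convex on the admissible functions with the end values of $u$. By Lemma~\ref{env}, $u$ is its unique minimizer.

On a uniform grid $(s_k)$ of $I$ with spacing $\tau$, minimize $\sum_kF(s_k,v_k)$ over admissible nodal values with the same end values. By compactness and uniqueness, the linear interpolants converge uniformly to $u$ as $\tau\to0$. Put $\gamma_k=\Gamma(s_k,v_k)$ and $d_k=v_{k+1}-2v_k+v_{k-1}$. Moving one entry of $v_k$ toward the mean of its neighbors is feasible, so $\gamma_{k,i}d_{k,i}\ge0$.

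Under $(H_3)$, the functions $x$, $p$, and hence $\Gamma$ belong to $W^{2,\infty}$. Therefore
\[
 \gamma_{k+1}-2\gamma_k+\gamma_{k-1}=\Gamma_w(s_k,v_k)d_k+O(\tau^2).
\]
Convexity of $\Psi$ and \eqref{sub} give
\[
 \Psi(\gamma_{k+1})-2\Psi(\gamma_k)+\Psi(\gamma_{k-1})\ge c|d_k|_1-C\tau^2 .
\]
The sum of the left sides telescopes to $O(\tau)$. Thus $\sum_k|d_k|_1/\tau\le C$. This is the variation of the derivative of the interpolant, and the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{approx} in case (c)]
By Lemma~\ref{bv}, both $u'$ and $G'=\Gamma_t+\Gamma_wu'$ have bounded variation. Split $[0,T]$ into $O(N)$ intervals of length at most $1/N$, in whose interiors both variations are at most $1/N$. In each interval, and for each $i$, replace $u_i$ by its chord between the first and last zeros of $G_i$, if there are any. Elsewhere in the interval, $u_i$ has at most six affine pieces, by Lemma~\ref{env}. The result $v$ therefore belongs to $\V_{CN}$.

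On each replaced part, $v_i-u_i$ and $G_i$ vanish at both ends, and their derivatives have variation at most $1/N$. Both functions are thus bounded there by $N^{-2}$. Now \eqref{first} gives $J(v)-J^*\le CN^{-4}$.
\end{proof}

\section{Proof of the Sharpness Results}
\begin{proof}[Proof of Theorem~\ref{sharp}]
Take $x_0=0$, and take $f=0$ except in (iii).

(i) Let $\epsilon=1/(4\pi N)$, $\varphi(z)=z^2/(1+z^2)$, and $g=\epsilon^r\varphi(u/\epsilon-\sin(t/\epsilon))$. These functions are uniformly bounded in $W^{r,\infty}$, and $J^*=0$ is attained at $\epsilon\sin(t/\epsilon)$. A network in $\V_N$ is affine on at least $N$ of the $2N$ periods. Each such period contributes at least $\epsilon^{r+1}\inf_l\int_0^{2\pi}\varphi(l(s)-\sin s)\,ds$, where $l$ ranges over affine functions with $|l'|\le1$. This infimum is positive.

(ii) For $g=(u-t^2/2)^2$ we have $J^*=0$. An affine piece of length $l$ costs at least $l^5/720$, so $J\ge N^{-4}/720$ on $\V_N$. For $g=-u\cos2\pi t$, integration by parts shows that $|t-1/2|$ is optimal and that
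\[
 J(v)-J^*=\frac1{2\pi}\int_0^1\big(|\sin2\pi t|+v'\sin2\pi t\big)\,dt .
\]
The integrand is nonnegative. If $N$ is odd and $v\in\U_N$, the second term integrates to zero on the middle cell. That cell contributes at least $cN^{-2}$.

(iii) Let $\chi$ be smooth and $1$-periodic, with mean $2$, and let it vanish at the Runge--Kutta nodes. Take $f=h^r\chi(t/h)u$ and $g=\sin x-h^r(1-t)u$. Put $L(v)=\int_0^1(1-t)v\,dt$. Since $S(v)(t)=2h^r\int_0^tv+O(h^{r+1})$, we have $J(v)=h^r(L(v)+O(h))$.

All stages vanish on a step of full length $h$. Hence $\|S_h(v)\|\le CNh^{r+1}$, and $J^{h,\delta}(v)=h^r(-L(v)+O(Nh))$. If $\rho(v)\le h^r/4$ and $Nh$ is small, comparison with the constant $1$ gives $L(v)\ge0$. Then $J(v)-J(-1)\ge h^r/4$.

(iv) We use Le Cam's two-point method. Let $\ell=uY$, where $Y\in\{-1,1\}$ is independent of $t$ and has mean $\pm\mu$, with $\mu=\delta^{-1/2}/4$. The errors of $v$ in the two problems are $\mu(1\pm\int v)$, so one of them is at least $\mu$. The two sample laws have relative entropy at most $3\delta\mu^2$. By Pinsker's inequality, their total variation distance is less than $1/2$. Under one of them, the error is therefore at least $\mu$ with probability at least $1/4$.
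\end{proof}

\section{Example: The Transmission Rate in the SIR Model}
\subsection{Model Setup}
Consider the example of \cite{Song},
\[
 \dot S=-\beta SI,\qquad\dot I=\beta SI-\gamma I,\qquad\dot R=\gamma I,
\]
on the unit simplex, with $\beta\in\U$ and $A\subset[0,\infty)$. The loss is $(I-Y)^2$, with $Y$ bounded. Writing $\bar y(t)=\mathbb E[Y\mid t]$, we have $g=(I-\bar y(t))^2+\operatorname{Var}(Y\mid t)$. Cut off the vector field outside a neighborhood of the simplex, and truncate $I$ smoothly in the loss. Then $(H_4)$ holds whenever $\bar y\in W^{2,\infty}$. This includes $\bar y=I_{\beta^*}$ for every $\beta^*\in\U$.

\subsection{Total Error Bound}
Theorem~\ref{main}(b), with the classical fourth-order solver, gives with probability at least $1-\alpha$
\[
 J(\hat\beta)-J^*\le C\Big(N^{-4}+h^4+\sqrt{\log(2/\alpha)/\delta}\Big)+\rho(\hat\beta),\qquad\hat\beta\in\V_N .
\]
The model need not be correctly specified. In \cite{Song}, the approximation term is $N^{-2}$ for a correctly specified model, and $N^{-4}$ if in addition $\beta^*\in W^{2,\infty}$.

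If $\bar y=I_{\beta^*}$ and $S(0),I(0)>0$, the bound also controls the coefficient. Indeed, $SI$ is bounded below, $S=1-I-R(0)-\gamma\int_0^tI$, and $\beta=(\dot I+\gamma I)/(SI)$. Hence $\|\hat\beta-\beta^*\|_{L^2}\le C\|I_{\hat\beta}-I_{\beta^*}\|_{H^1}$. Both trajectories are bounded in $H^2$, so interpolation gives
\[
 \|\hat\beta-\beta^*\|_{L^2}\le C\|I_{\hat\beta}-I_{\beta^*}\|_{L^2}^{1/2}=C\big(J(\hat\beta)-J^*\big)^{1/4}.
\]

\section{Conclusion and Discussion}
The orders in the total error bound are governed by the smoothness of the model, even when the optimal control is only known to be Lipschitz. Equally spaced knots give order at most two and trainable knots at most four. Both limits are attained, the second for scalar terms and under the Legendre condition. The sampling error does not grow with the network, and in fixed dimension the optimization gap can be closed in polynomial time.

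The main remaining question is whether order four holds for several learned components without the Legendre condition. Our scalar proof uses planar geometry and the cancellation in Lemma~\ref{exp}(ii), and neither is available in general. Higher orders and global training for state-dependent terms also remain open.

\end{document}
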